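# Calibrating the Invariance Gate: The Optimal Anytime Threshold for the Maximum Pairwise Kolmogorov–Smirnov Statistic

Claude

*Autonomous unpublished manuscript*

*"log log log x goes to infinity with great dignity."* (attributed to Daniel Shanks)

## Abstract

The sHAIL-Causal procedure of Fokoué (2026) rejects a candidate mechanism when $I_t$, the largest Kolmogorov–Smirnov distance between the residuals of any two of $t$ environments, exceeds a threshold. With $n$ observations per environment, its anytime-valid threshold for $nI_t^2$ is $4\log t+O(1)$, and the paper asks how much this can be tightened. We answer the question for equal sample sizes. The boundary
$$2\log t+\tfrac12\log\log t+\gamma\log\log\log t+B$$
is anytime-valid at every sample size if $\gamma>2$ and $B$ is large. If $\gamma=2$, its worst-case false-alarm probability is one for every $B$. The result rests on an asymptotically exact formula for the null tail of $I_t$, uniform in the number of environments. The formula also yields a Gumbel limit and a many-sample Dvoretzky–Kiefer–Wolfowitz inequality that is sharp up to a universal constant. We close by computing the exact local power of the statistic.

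## 1. Introduction

A causal mechanism should leave the same residual distribution in every environment. Fokoué (2026) turns this principle into a gate on a staircase of models. A model passes when no two environments have residuals far apart in Kolmogorov–Smirnov (KS) distance. To keep the gate valid as environments arrive, that paper takes a union bound over pairs and a second one over arrival times. With $n$ observations per environment, $K+1$ models and error budget $\delta$, the threshold of its Definition 8.1 satisfies
$$n\,\tau_n(t)^2=4\log t+\log\frac{\pi^2(K+1)}{3\delta}.\tag{1}$$
Two of the questions it leaves open are whether a sharper sequential scheme can lower this threshold, and whether the maximum pairwise distance is an efficient statistic.

Both questions require the true null distribution of $I_t$. The obstacle is that the pairwise distances are dependent. One unusual environment is far from many others at once, so a union bound counts the same accident repeatedly. We compute this overcount to first order.

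There are four results. First, we find the null tail of $I_t$ up to a factor $1+o(1)$, for any number of environments from two to exponentially many in $n$ (Theorem 5.1). Second, we deduce a finite-sample inequality with a matching lower bound (Theorem 5.3). Third, we determine the false-alarm probability of every nondecreasing sequential boundary up to a universal constant (Theorem 6.2). In particular, $\tau_n(t)$ can be divided by $\sqrt2$ for large $t$, and by no larger constant. Fourth, we show that the optimal calibration reduces the detectable shift at the median by a factor of order at least $\log t/\log\log t$, and we identify the scale below which no calibration helps (Theorem 7.1).

## 2. Related Work

**Invariant causal prediction.** Testing residual invariance across environments is due to Peters, Bühlmann and Meinshausen (2016). Known limits on the method include error bounds for support recovery (Goddard, Xiang and Soloveychik, 2022) and NP-hardness (Gu et al., 2025). These do not address calibration as environments accumulate.

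**Many-sample KS statistics.** The maximum pairwise distance is the statistic of Birnbaum and Hall (1960), who tabulated it for small samples. Kiefer (1959) derived limit laws for quadratic many-sample statistics with a fixed number of samples. We know of no earlier limit law or sharp tail bound for the Birnbaum–Hall statistic with a growing number of samples.

**DKW inequalities.** Massart (1990) proved $\Pr[\|\hat F_n-F\|_\infty>x]\le2e^{-2nx^2}$. For two samples of equal size, Wei and Dudley (2012) proved $\Pr[nI_2^2\ge\ell]\le e^{1-\ell}$. A union bound then gives order $t^2e^{-\ell}$ for $t$ samples, which Theorem 5.3 improves by an unbounded factor. Our one-sample martingale comes from Reeve's (2024) proof of Massart's inequality.

**Diameters of random clouds.** The statistic $I_t$ is the diameter of $t$ random functions in the supremum norm. Matthews and Rukhin (1993) found a Gumbel law with a triple logarithm for the Euclidean diameter of a Gaussian sample in fixed dimension. Jammalamadaka and Janson (2015) treated more general spherical laws. We borrow from this literature the strategy of discarding extreme points and applying Poisson approximation to the remaining pairs. Section 4 supplies the estimates that replace spherical geometry.

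**Time-uniform inference.** Howard and Ramdas (2022) and Manole and Ramdas (2023) give KS bounds that are uniform over the number of observations in one or two samples. Here it is the number of samples that grows. The blocking argument of Section 6 is in the tradition of integral tests for maxima (Robbins and Siegmund, 1972).

## 3. Setup and Core Definitions

Each environment supplies $n$ residuals. Under invariance, all residuals are i.i.d. with a continuous distribution function $F$, so we may take them uniform on $[0,1]$. As in the calibration behind (1), the residual function is treated as fixed. Remark 7.3 discusses fitted residuals.

**Definition 3.1 (Invariance statistic).** Let $N_e(u)$ count the residuals of environment $e$ that are at most $u$. Put
$$I_t=\frac1n\max_{e,f\le t}\ \sup_u\,\big(N_e(u)-N_f(u)\big).$$

**Definition 3.2 (Level parameters).** Fix $\tau_0<1$. For an integer $1\le k\le\tau_0n$, put
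$$\tau=\frac kn,\qquad\lambda=n\tau^2,\qquad p=\binom{2n}{n+k}\Big/\binom{2n}{n},\qquad\Lambda=2n\,g(\tau),$$
where
$$g(x)=\tfrac12\big[(1+x)\log(1+x)+(1-x)\log(1-x)\big]=\sum_{i\ge1}\frac{x^{2i}}{2i(2i-1)}.$$
Also put
$$\sigma^2=\frac n2\Big[\tau^2+(1-\tau^2)\Big(\frac{\operatorname{artanh}\tau}{\tau}-1\Big)^2\Big],\qquad\theta(x)=\operatorname{erf}\Big(\frac{x}{\sigma\sqrt2}\Big).$$

Positive constants $c,C$, and those implicit in $O$ and $\asymp$, depend only on $\tau_0$ unless indicated. Through Theorem 5.1, $o(1)$ refers to $\lambda\to\infty$, uniformly in all other parameters. Note that $n\ge\lambda$.

Stirling's formula gives $p\asymp e^{-\Lambda}$, and $p\sim e^{-\Lambda}/\sqrt{1-\tau^2}$ as $n\to\infty$. Directly from the definitions,
$$\lambda+\tfrac16n\tau^4\le\Lambda\le\lambda+n\tau^4,\qquad\sigma^2\asymp\lambda,\qquad\theta(x)\asymp\min\{1,x/\sqrt\lambda\}.\tag{2}$$

Let $A_{ef}$ be the event that $N_e-N_f$ reaches $k$, which we call a *crossing*. Then $\{I_t\ge\tau\}$ is the union of the $A_{ef}$ over ordered pairs. The reflection principle gives $\Pr[A_{ef}]=p$ (Gnedenko and Korolyuk, 1951). Reflecting twice and using log-concavity of the binomial coefficients gives
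$$\Pr[A_{ef}\cap A_{fe}]\le2\binom{2n}{n+2k}\Big/\binom{2n}n\le2p^2.\tag{3}$$

**Definition 3.3 (Scores).** Let $\kappa=\tau/(1-\tau)$ and $a(u)=\log(1+\kappa/u)$. For $0<u<1$, the upper and lower scores of environment $e$ are
$$Z_e^+(u)=N_e(u)\,a(u)-n\log(1+\kappa),\qquad Z_e^-(u)=(n-N_e(u))\,a(1-u)-n\log(1+\kappa).$$
With $J=(1/3,2/3)$, its *peaks* at height $z$ are the sets $H_e^\pm=\{u\in J:Z_e^\pm(u)>z\}$.

## 4. The Structure of a False Alarm

### 4.1 One Environment: Peaks Are Rare and Narrow

**Proposition 4.1 (Peak estimates).** *Let $\lambda\ge1$, $z\in\mathbb R$ and $\rho>0$. For either sign:*

*(a) $\Pr[\sup_uZ_e^\pm(u)>z]\le e^{-z}$.*

*(b) $H_e^\pm$ meets a given open interval of length $\rho$ with probability at most $C(1+\lambda\rho)\lambda^{-1/2}e^{-z}$.*

*(c) If $z\ge0$, then $\Pr[\operatorname{diam}H_e^\pm>\rho]\le e^{-z-c\lambda\rho}$.*

*Proof.* The reflection $u\mapsto1-u$ exchanges the two scores except at their jump points. Those points affect neither suprema over open intervals nor the closures of the peaks. It therefore suffices to treat $Z=Z_e^-$.

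If $V_1,\dots,V_n$ are the residuals, then
$$e^{Z(u)}=\prod_{i=1}^n\frac{1+\kappa\,\mathbf 1\{V_i>u\}/(1-u)}{1+\kappa}.$$
This is a product of independent right-continuous martingales of mean one. Ville's inequality gives (a).

Take $u<v$ in $[1/3,2/3]$. Given the past $\mathcal F_u$, the ratio $e^{Z(v)-Z(u)}$ is a product of $n-N_e(u)$ independent copies of
$$R=\frac{1+\kappa\chi/(1-v)}{1+\kappa/(1-u)},\qquad\chi\sim\mathrm{Bernoulli}\Big(\frac{1-v}{1-u}\Big).$$
Here $\mathbb ER=1$, $0<R\le2$ and $\operatorname{Var}R\asymp\tau^2(v-u)$. Since $\mathbb E\sqrt R=1-\frac12\mathbb E(\sqrt R-1)^2$, we obtain
$$\mathbb ER^2\le e^{C\tau^2(v-u)},\qquad\mathbb E\sqrt R\le e^{-c\tau^2(v-u)}.\tag{4}$$

For (b), first suppose $v-u\le1/\lambda$. Doob's inequality for $e^{2Z}$, applied conditionally on $\mathcal F_u$, and (4) give
$$\Pr\Big[\sup_{[u,v]}Z>z\Big]\le C\,\mathbb E\min\{1,e^{2(Z(u)-z)}\}=Ce^{-z}\,\mathbb E\big[e^{Z(u)}e^{-|Z(u)-z|}\big].$$
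Under the measure with density $e^{Z(u)}$, the count $n-N_e(u)$ is binomial with success probability $(1-u+\kappa)/(1+\kappa)$. This probability is bounded away from $0$ and $1$, so every atom has mass $O(n^{-1/2})$. The values of $Z(u)$ form an arithmetic progression with step $\asymp\tau$. The last expectation is therefore $O(n^{-1/2}\tau^{-1})=O(\lambda^{-1/2})$. Covering the part of the given interval inside $J$ by at most $1+\lambda\rho$ short intervals proves (b).

For (c), let $S=\inf H_e^-$, with $S=\infty$ if the peak is empty. When $S$ is finite, $Z(S)\ge z\ge0$. Bernoulli's inequality gives $a(1-S)\le\log(1+\kappa)/(1-S)$, so $n-N_e(S)\ge n(1-S)\ge n/3$.

A diameter above $\rho$ requires $S+\rho<2/3$ and a later value of $Z$ above $z$. Apply Ville's inequality to the supermartingale $e^{Z/2}$ from time $S+\rho$, and then use (4). Given $\mathcal F_S$, the probability of such a value is at most
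$$e^{(Z(S)-z)/2}e^{-c\lambda\rho}\le e^{Z(S)-z}e^{-c\lambda\rho}.$$
Finally, $\mathbb E[e^{Z(S)};S<\infty]\le1$ by optional stopping. ∎

### 4.2 Two Environments: How a Crossing Is Shared

At a crossing, the two scores sum to about $\Lambda$. The next result describes how that total is divided.

**Proposition 4.2 (Law of the split).** *Condition on $A_{12}$, and let $U$ be the first point at which $N_1-N_2=k$.*

*(a) With probability $1-O(1/\lambda)$, $|U-\frac12|\le2\lambda^{-2/5}$.*

*(b) There is a random variable $Y$ with the following properties, uniformly in $x\ge1$. First, $\Pr[|Y|\le x]=(1+o(1))\theta(x)$. Second, each of the events*
$$L_x=\big\{\max(Z_1^+(U),Z_2^-(U))\le\tfrac\Lambda2+x\big\},\qquad G_x=\big\{U\in J,\ \min(Z_1^+(U),Z_2^-(U))>\tfrac\Lambda2-x\big\}$$
*differs from $\{|Y|\le x\}$ by an event of probability $O(\lambda^{-1/2})$.*

*Proof.* Let $r=N_1(U)+N_2(U)$, $r'=2n-r$ and $w=r/(2n)$. Put
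$$\xi=\sqrt\lambda\,(w-\tfrac12),\qquad\zeta=\sqrt n\,(U-w),$$
and let $\mathcal B$ be the event $|\xi|,|\zeta|\le\lambda^{1/10}$.

**The rank of the crossing.** The labels of the pooled sample, read in increasing order, form a simple random walk bridge. This bridge is independent of the pooled order statistics. Write $P_m(k)=2^{-m}\binom m{(m+k)/2}$. By the ballot theorem, for $k\le r\le2n-k$ with $r\equiv k\pmod2$,
$$\Pr[r]=\frac kr\,\frac{P_r(k)P_{r'}(k)}{P_{2n}(2k)}.\tag{5}$$
We have $P_{2n}(2k)\asymp n^{-1/2}e^{-\Lambda}$ and
$$P_m(k)\le C\sqrt{(1+k^2/m)/m}\ e^{-mg(k/m)}.$$
The latter follows from Stirling's formula if $k\le m/2$, and from Chernoff's bound otherwise.

Let $\Phi(r)=rg(k/r)+r'g(k/r')$ and $s=rr'/n^2=1-4\xi^2/\lambda$. Each term in the power series of $\Phi$ is smallest at $r=n$, where $\Phi=\Lambda$. The first term equals $\lambda/s$. Hence
$$\Phi(r)-\Lambda\ge D:=\lambda/s-\lambda\ge4\xi^2.$$
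Since $r,r'\ge ns/2$, formula (5) is at most $Cn^{-1}(\lambda+D)^3e^{-D}$. Summing over at most $2n$ ranks gives $\Pr[|\xi|>\lambda^{1/10}]=O(1/\lambda)$.

For $|\xi|\le\lambda^{1/10}$, Taylor's theorem gives $\Phi(r)-\Lambda=4\xi^2/(1-\tau^2)+O(\lambda^{-1/5})$. Stirling's formula in (5) then yields
$$\Pr[r]=(1+o(1))\,\frac\tau{\sqrt n}\cdot\frac{2}{\sqrt{\pi(1-\tau^2)}}\,e^{-4\xi^2/(1-\tau^2)}.\tag{6}$$
The factor $\tau/\sqrt n$ is the spacing between possible values of $\xi$.

**The location of the crossing.** Given $r$, the variable $U$ has the $\mathrm{Beta}(r,2n+1-r)$ law. On $\mathcal B$, Stirling's formula shows that the conditional density of $\zeta$ is
$$(1+o(1))\,\frac2{\sqrt\pi}\,e^{-4\zeta^2}.\tag{7}$$
Massart's inequality for the pooled sample gives $\Pr[|\zeta|>\lambda^{1/10}]\le2e^{-4\lambda^{1/5}}$. Thus $\Pr[\mathcal B^c]=O(1/\lambda)$, which proves (a).

**The Gaussian split.** Put $\beta=2(\operatorname{artanh}\tau-\tau)=O(\tau^3)$ and
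$$Y=n\beta(w-\tfrac12)+2n\tau(w-U)=\sqrt\lambda\,\big(\beta\tau^{-2}\xi-2\zeta\big).$$
Consider the product of the Gaussian weights in (6) and (7), without their factors $1+o(1)$, extended to the whole lattice and line. It gives $\mathcal B^c$ mass $O(1/\lambda)$.

Under this product measure, the density of $Y/\sqrt\lambda$ is a Riemann sum for the $N(0,\sigma^2/\lambda)$ density. The mesh tends to zero, so the two densities differ by $o(1)$, both uniformly and in $L^1$. The masses they give to $\{|Y|\le x\}$ therefore differ by $o(\min\{1,x/\sqrt\lambda\})$. By (2), $\Pr[|Y|\le x]=(1+o(1))\theta(x)$.

**Linearizing the scores.** Since $N_1(U)=n(w+\tau/2)$,
$$Z_1^+(U)=n(w-U)a(U)+n\varphi(U),\qquad\varphi(u)=(u+\tfrac\tau2)a(u)-\log(1+\kappa).$$
Direct calculation gives $n\varphi(\frac12)=\Lambda/2$, $\varphi'(\frac12)=\beta$ and $a(\frac12)=\beta+2\tau$. On $J$ we have $a',a''=O(\tau)$ and $(ua(u))''=-\kappa^2/(u(u+\kappa)^2)$, so $\varphi''=O(\tau^2)$. Also $\sqrt\lambda\,|U-\frac12|\le|\xi|+|\zeta|$.

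The score $Z_2^-(U)$ is the same expression with $(w,U)$ replaced by $(1-w,1-U)$. Hence, on $\mathcal B$,
$$Z_1^+(U)=\tfrac\Lambda2+Y+O(\xi^2+\zeta^2),\qquad Z_2^-(U)=\tfrac\Lambda2-Y+O(\xi^2+\zeta^2).$$
So on $\mathcal B$, the events $L_x$ and $G_x$ can differ from $\{|Y|\le x\}$ only when $\big||Y|-x\big|\le C(\xi^2+\zeta^2)$.

Fix $\xi$ and an integer $l\ge1$, and suppose $l-1\le|\zeta|\le l$. The last condition then confines $\zeta$ to a set of length $O((\xi^2+l^2)/\sqrt\lambda)$. Summing over $l$ and $\xi$ with the weights (6) and (7) gives $O(\lambda^{-1/2})$. ∎

## 5. Main Theorem

**Theorem 5.1 (Null Tail of the Invariance Statistic).** *Put*
$$y=\frac12\log\Big(\sqrt\lambda+\frac{\lambda}{t^2p}\Big),\qquad\mu=t(t-1)\,p\,\theta(y).$$
*As $\lambda\to\infty$, uniformly over $t\ge2$, $n$ and $k\le\tau_0n$,*
$$\Pr[I_t\ge k/n]=(1+o(1))\,(1-e^{-\mu}).$$

The union bound is $t(t-1)p$, so $\theta(y)$ is the correction for its overcount.

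*Proof.* First assume $t^2p\le\sqrt\lambda$. Then
$$y\ge\tfrac14\log\lambda,\qquad te^{-\Lambda/2}\asymp t\sqrt p\asymp\sqrt\lambda\,e^{-y},\qquad\lambda^{-1/2}=o(\theta(y)).\tag{8}$$
Set $y'=y-\sqrt y$, $z=\Lambda/2-y'$ and $\rho=y^2/\lambda$, and take all peaks at height $z$. Concavity of $\theta$ gives $\theta(y')\sim\theta(y)$.

Let $E_{ef}$ be the event that $A_{ef}$ occurs, that $G_{y'}$ holds for this pair, and that $H_e^+$ and $H_f^-$ both have diameter at most $\rho$. We call such a crossing *regular*. If some crossing is not regular, one of three events occurs.

**Event $F_1$ (an extreme environment).** Some score exceeds $\Lambda/2+y$. By Proposition 4.1(a) and (8),
$$\Pr[F_1]\le2te^{-\Lambda/2-y}\asymp t^2p/\sqrt\lambda=o(\mu).$$

**Event $F_2$ (a borderline split).** Some crossing satisfies $L_y$ but not $G_{y'}$. By Proposition 4.2(b),
$$\Pr[F_2]\le t^2p\,\big[\theta(y)-\theta(y')+o(\theta(y))+O(\lambda^{-1/2})\big]=o(\mu).$$

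**Event $F_3$ (a wide peak).** Some crossing satisfies $G_{y'}$ but has a peak of diameter above $\rho$. This is impossible if $\rho\ge1/3$. Otherwise $y\le\sqrt\lambda$, so $z\ge0$ for large $\lambda$. For a given pair, both peaks must be nonempty and one must be wide. By independence and Proposition 4.1(a,c), this has probability at most
$$2e^{-2z-cy^2}\le Cp\,e^{2y-cy^2}=o(p\lambda^{-1/2}).$$
Thus $\Pr[F_3]=o(\mu)$.

These estimates, together with Proposition 4.2(b), show that
$$\Pr[\text{some crossing is not regular}]=o(\mu),\qquad\Pr[E_{ef}]\sim p\,\theta(y).\tag{9}$$

**Regular crossings do not cluster.** Condition on environment $e$. For $E_{ef}$ to occur, $H_e^+$ must lie in an open interval of length $2\rho$, determined by environment $e$, and $H_f^-$ must meet that interval. The same holds for $E_{fe}$ with the signs exchanged. By Proposition 4.1(b), both conditional probabilities are at most
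$$q=C(1+y^2)\lambda^{-1/2}e^{-z}.$$
By (8),
$$tq=O\big(y^2e^{-\sqrt y}\big)=o(1).\tag{10}$$

We use Theorem 1 of Arratia, Goldstein and Gordon (1989). Let $W=\sum_iX_i$ be a sum of indicators, and suppose each $X_i$ is independent of the family indexed outside a set $\mathcal N_i\ni i$. Then
$$\big|\Pr[W=0]-e^{-\mathbb EW}\big|\le\min\Big\{1,\frac1{\mathbb EW}\Big\}\sum_i\Big(\sum_{j\in\mathcal N_i}\mathbb EX_i\,\mathbb EX_j+\sum_{j\in\mathcal N_i\setminus\{i\}}\mathbb E[X_iX_j]\Big).\tag{11}$$

Let $W$ count the regular crossings, so that $\mathbb EW\sim\mu$. Two ordered pairs are neighbours when they share an environment, and each pair has at most $4t$ neighbours. Use $q$ for the product terms and for pairs sharing exactly one environment, and use (3) for reversed pairs. The sum in (11) is then at most
$$8tq\,\mathbb EW+2t^2p^2=o(\mu).$$
Hence $\Pr[W>0]\sim1-e^{-\mu}$. Along sequences with $\mu$ bounded, (9) now gives the theorem. Along sequences with $\mu\to\infty$, already $\Pr[W>0]\to1$. Passing to subsequences covers all cases.

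Finally, suppose $t^2p>\sqrt\lambda$, so that $\mu\ge c\log\lambda\to\infty$. Apply the case just proved to the first $\lfloor\lambda^{1/4}p^{-1/2}\rfloor$ environments. Their value of $\mu$ also diverges, so a crossing occurs among them with probability tending to one. ∎

**Corollary 5.2 (Gumbel limit).** *Let*
$$b_t=2\log t-\tfrac12\log\log t+\log\log\log t-\tfrac12\log(8\pi).$$
*If $t\to\infty$ and $n/\log^2t\to\infty$, then $\Pr[nI_t^2-b_t<x]\to\exp(-e^{-x})$ for every real $x$.*

*Proof.* Take $k=k_x:=\lceil\sqrt{n(b_t+x)}\rceil$. By (2), both $\lambda$ and $\Lambda$ equal $b_t+x+o(1)$. Also $2\sigma^2\sim2\log t$. Therefore
$$t^2p\sim\frac{e^{-x}\sqrt{8\pi\log t}}{\log\log t},\qquad y\sim\tfrac14\log\log t,\qquad\theta(y)\sim\frac{\log\log t}{\sqrt{8\pi\log t}},$$
and $\mu\to e^{-x}$. ∎

### 5.1 A Sharp Finite-Sample Inequality

For $t\ge2$ and $\ell\ge1$, define
$$\nu(t,\ell)=t^2e^{-\ell}\,\min\Big\{1,\ \frac{\log(1+\ell)+(\ell-2\log t)_+}{\sqrt\ell}\Big\}.$$

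**Theorem 5.3 (Many-Sample DKW Inequality).** *There are universal constants $c,C>0$ such that, for all $t\ge2$ and $\ell\ge1$,*
$$\Pr[nI_t^2\ge\ell]\le C\,\nu(t,\ell)\quad\text{for every }n\ge1,$$
$$\Pr[nI_t^2\ge\ell]\ge c\,\min\{1,\nu(t,\ell)\}\quad\text{for every }n\ge4\ell^2.$$

*Proof.* Take $\tau_0=3/4$ and $k=\lceil\sqrt{n\ell}\rceil$. The event is $\{I_t\ge k/n\}$, which is empty if $k>n$.

If $3n/4<k\le n$, then $\ell\le n$. The formulas for $p$ and $\Lambda$ still make sense. Chernoff's bound and $\binom{2n}n\ge4^n/(2\sqrt n)$ give
$$p\le2\sqrt n\,e^{-\Lambda}\le2\sqrt n\,e^{-\ell-n/20}\le Ce^{-\ell}/\sqrt\ell.$$
The union bound then proves the upper estimate.

Now let $k\le3n/4$, which always holds when $n\ge4\ell^2$. Then $\ell\le\lambda\le\ell+2$ and $p\le Ce^{-\ell}$. If $n\ge4\ell^2$, then (2) also gives $p\asymp e^{-\ell}$.

If $\ell$ is below any fixed constant, both claims follow, because $\nu\ge c$ and the probability is at least $p$. For large $\ell$, Theorem 5.1 and (2) show that the probability is $\asymp\min\{1,f(t^2p)\}$, where
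$$f(x)=x\min\Big\{1,\frac{\log(1+\ell)+\log_+(1/x)}{\sqrt\ell}\Big\}.$$
This function is nondecreasing and satisfies $f(Mx)\le Mf(x)$ for $M\ge1$. Since $\nu(t,\ell)=f(t^2e^{-\ell})$, both estimates follow. ∎

## 6. Optimal Thresholds Under Sequentially Arriving Environments

The right side of (1) does not depend on $n$. We consider all boundaries of this kind, however they are derived.

**Definition 6.1 (Anytime level).** The anytime level of a sequence $\boldsymbol\ell=(\ell_t)_{t\ge2}$ with $\ell_t\ge1$ is
$$\alpha(\boldsymbol\ell)=\sup_{n\ge1}\ \Pr\big[nI_t^2\ge\ell_t\text{ for some }t\ge2\big].$$

**Theorem 6.2 (Series Test for Anytime Validity).** *Let $\Sigma=\sum_{j\ge1}\nu(2^j,\ell_{2^j})$. For universal constants $c,C>0$, every boundary satisfies*
$$\alpha(\boldsymbol\ell)\ge c\min\{1,\Sigma\},$$
*and $\alpha(\boldsymbol\ell)=1$ if $\Sigma=\infty$. Every nondecreasing boundary satisfies $\alpha(\boldsymbol\ell)\le C\,\Sigma$.*

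*Proof.* Note that $\nu(2t,\ell)\le4\nu(t,\ell)$. For a nondecreasing boundary, an alarm at a time in $[2^j,2^{j+1})$ implies $nI_{2^{j+1}}^2\ge\ell_{2^j}$. Summing the upper bound of Theorem 5.3 over $j$ gives the last claim.

For the lower bounds, divide the environments into the blocks $\{1,2\}$ and $(2^{j-1},2^j]$ for $j\ge2$. The statistics computed within different blocks are independent, and the one for block $j$ is at most $I_{2^j}$. By Theorem 5.3, the probability of an alarm at sample size $n$ is at least
$$1-\exp\Big(-c\sum_{j:\ 4\ell_{2^j}^2\le n}\min\{1,\nu(2^j,\ell_{2^j})\}\Big).$$
Let $n\to\infty$. ∎

**Corollary 6.3 (The critical boundary).** *For $\gamma\ge2$ and $B\ge1$, with $\bar t=\max\{t,16\}$, let*
$$\ell_t^{\gamma,B}=2\log t+\tfrac12\log\log\bar t+\gamma\log\log\log\bar t+B.$$

*(a) If $\gamma>2$, its anytime level is at most $C_\gamma Be^{-B}$.*

*(b) If $\gamma=2$, its anytime level is one for every $B$.*

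*(c) Every boundary with anytime level below one satisfies $\ell_t\ge b_t-O(1)$ as $t\to\infty$, with a constant depending on the boundary.*

*Proof.* At $t=2^j$, we have $t^2e^{-\ell_t}\asymp_\gamma e^{-B}j^{-1/2}\log^{-\gamma}(j+2)$. The minimum in the definition of $\nu$ lies between $c_{\gamma,B}\,j^{-1/2}\log(j+2)$ and $C_\gamma B\,j^{-1/2}\log(j+2)$. The series $\sum_jj^{-1}\log^{1-\gamma}(j+2)$ converges exactly when $\gamma>2$, which proves (a) and (b).

For (c), suppose $\ell_t-b_t\to-\infty$ along a subsequence. Corollary 5.2 with $n=t$ then gives $\alpha(\boldsymbol\ell)=1$. ∎

Comparing with (1), the best possible reduction of $\tau_n(t)$ as $t\to\infty$ is by the factor $\sqrt2$.

**Remark 6.4 (An explicit boundary).** We have not computed the constants above, but the leading term can be attained without them. For a nondecreasing boundary, a first alarm at time $t$ must involve the newest environment. The Wei–Dudley inequality therefore gives $\alpha(\boldsymbol\ell)\le\sum_{t\ge2}(t-1)e^{1-\ell_t}$. This is at most $\delta$ for
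$$\ell_t=2\log t+2\log\log(et)+\log(e/\delta).$$

## 7. What the Sharper Gate Can Detect

By Corollary 5.2, $I_t$ fluctuates on the scale $(n\log t)^{-1/2}$, which is smaller than its typical value by a factor of order $\log t$. A modest change of threshold can therefore have a large effect on power.

Let $\psi$ be a Lipschitz function on $[0,1]$ that vanishes at both ends. Suppose that half of the environments have residual distribution function $F$, and the other half have
$$F-\Delta\,\psi(F),\qquad\Delta=\frac{h_t}{\sqrt{2n\log t}},\qquad h_t\ge0.$$
Write $\psi_0=\psi(1/2)$.

**Theorem 7.1 (Exact Local Power).** *Let $t\to\infty$ through even values, with $n/\log^3t\to\infty$.*

*(a) If $h_t\to h<\infty$, then*
$$\Pr[nI_t^2-b_t<x]\to\exp\big(-e^{-x}\cosh^2(h\psi_0)\big).$$
*Hence every test that rejects for large $I_t$ and has limiting level $\alpha\in(0,1)$ has limiting power $1-(1-\alpha)^{\cosh^2(h\psi_0)}$.*

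*(b) If $h_t=h\log\log t$ with $h|\psi_0|>1/2$, then $\Pr[nI_t^2\ge\ell_t^{\gamma,B}]\to1$ for all fixed $\gamma$ and $B$.*

*Proof.* **Coupling with the null.** Put $\varepsilon=(1+h_t)(n\log t)^{-1/2}$. Our assumptions give $n\varepsilon/\log(t/\varepsilon)\to\infty$. Fix $\eta>0$ and divide $[0,1]$ into equal cells of length about $\eta\varepsilon$. By Chernoff's bound and a union bound, with probability tending to one, every cell count in every uniform sample is within a factor $1\pm\eta$ of its mean. Since $\eta$ is arbitrary, for each fixed $M$,
$$\max_{e\le t}\ \sup_{|u-v|\le M\varepsilon}\big|N_e(u)-N_e(v)-n(u-v)\big|=o_P(n\varepsilon).\tag{12}$$
Let $\chi_e\in\{0,1\}$ indicate the perturbed environments. On the scale $u=F(x)$, the observed counts can be realized as
$$N_e\big(u-\chi_e\Delta\psi(u)\big)=N_e(u)-\chi_e\,n\Delta\psi(u)+o_P(n\varepsilon),\tag{13}$$
uniformly in $e$ and $u$.

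**Localization.** Fix $x$ and consider the null counts at the level $k_x$ from the proof of Corollary 5.2. At this level, $t^2p\le\sqrt\lambda$ for large $t$. Apply Proposition 4.2(a) and its reflection under $u\mapsto1-u$. The probability that some pair has $N_e(u)-N_f(u)\ge k_x$ at a point with $|u-\frac12|>2\lambda^{-2/5}$ is $O(t^2p/\lambda)=o(1)$. At all points relevant to these levels, we may therefore replace $\psi(u)$ in (13) by $\psi_0$.

**Counting crossings.** For fixed $x$ and $x'$,
$$k_x-k_{x'}=(x-x'+o(1))\sqrt{\frac n{8\log t}},\qquad n\Delta=2h_t\sqrt{\frac n{8\log t}}.$$
In case (a), put $s_{ef}=2h\psi_0(\chi_f-\chi_e)$ and fix $\eta>0$. Up to probability $o(1)$, the event $\{nI_t^2\ge b_t+x\}$ lies between the two events
$$\{\text{some null pair }(e,f)\text{ crosses the level }k_{x-s_{ef}\pm\eta}\}.$$
Only finitely many levels occur, so (9) lets us replace crossings by regular crossings.

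The bound (11) applies with these pair-dependent levels. For pairs sharing one environment, use the largest of the values $q$ in (10). For reversed pairs, use (3) at the lowest level. The error tends to zero, and the expected count tends to
$$e^{-x\mp\eta}\Big(\tfrac12+\tfrac14e^{2h\psi_0}+\tfrac14e^{-2h\psi_0}\Big)=e^{-x\mp\eta}\cosh^2(h\psi_0).$$
Letting $\eta\to0$ proves (a).

In case (b), consider the $t^2/4$ ordered pairs with $(\chi_f-\chi_e)\psi_0>0$. By the same count, one of them has a null crossing of $k_{-M}$ with probability tending to $1-\exp(-e^M/4)$. On that event, localization and (13) give
$$nI_t^2\ge b_t-M+(2-o_P(1))\,h_t|\psi_0|.$$
Since $\ell_t^{\gamma,B}-b_t\sim\log\log t$, letting $M\to\infty$ proves (b). ∎

**Remark 7.2 (The gain and its limit).** Let $d$ be the largest KS distance between the true residual laws. Massart's inequality gives $I_t\le d+(\sqrt2+o_P(1))\sqrt{\log t/n}$. So the threshold (1) has vanishing power at look $t$ unless
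$$d\ge(2-\sqrt2-o(1))\sqrt{\log t/n}.$$
This requirement grows as environments accumulate. For the alternatives above with $\psi_0\ne0$, the boundary of Corollary 6.3(a) needs only $d$ of order $\log\log t/\sqrt{n\log t}$, which shrinks. On the other hand, Theorem 7.1(a) with $h=0$ shows that no threshold at look $t$ detects these alternatives when $d=o((n\log t)^{-1/2})$. Going further requires a different statistic.

**Remark 7.3 (Fitted residuals).** Suppose the noise has a bounded density and $n/\log^3t\to\infty$. If fitting moves the residuals uniformly by $o_P((n\log t)^{-1/2})$, then (12) shows that it moves $I_t$ by $o_P((n\log t)^{-1/2})$. Corollary 5.2 is then unchanged. This covers correctly specified pooled least squares with finite noise variance and a fixed number of bounded, well-conditioned covariates, where the error is $O_P((nt)^{-1/2})$. The finite-sample results of Sections 5.1 and 6 are claimed only for fixed residual functions.

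## 8. Conclusion

For equal sample sizes, the invariance gate of sHAIL-Causal has a critical boundary. The quantity $4\log t$ in its threshold can be lowered to $2\log t+\frac12\log\log t+(2+\epsilon)\log\log\log t$ for any $\epsilon>0$, and the guarantee fails at $\epsilon=0$. The improvement matters for power because the statistic concentrates so tightly. It turns a growing detection margin for shifts at the median into a shrinking one.

Three questions remain. First, unequal sample sizes call for a standardized statistic, whose lower-order terms should depend on the profile of sizes. Second, the error in our proof of Theorem 5.1 decays slowly, so explicit constants in Theorem 5.3 would be useful in practice. Third, an anytime boundary for residuals refitted at every arrival needs control of the early looks, where the fitting error is not negligible.
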